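# Convergence to a Convention in Weakly Acyclic Potential Games with K Actions and K − 1 Unsampled Records

Claude

*Autonomous unpublished manuscript*

**Potential Game G**

There are $n\ge 2$ players, and player $i$ has a set $X_i$ of at most $K$ actions, where $K\ge2$. For some function $\phi$ and weights $w_i>0$, the payoffs satisfy

$$(1)\quad u_i(b,x_{-i})-u_i(a,x_{-i})=w_i\,[\phi(b,x_{-i})-\phi(a,x_{-i})]\qquad\text{for all } i,\ a,\ b,\ x_{-i}.$$

Lemmas 1 and 2 lead to Theorem 1: in a weakly acyclic game of this form, adaptive learning without errors reaches a convention whenever memory exceeds sample size by at least $K-1$. The number of players, the payoffs and the sample size do not matter. Lemmas 3 and 4 lead to Theorem 2: as a bound for all such games and sample sizes, $K-1$ is exact when players share their samples, and it cannot be lowered by more than two when they sample independently.

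A game satisfying (1) is a *weighted potential game* (Monderer and Shapley 1996a). Congestion games and identical-interest games are examples. A game is *weakly acyclic* if from every action profile some sequence of single-player best responses leads to a strict Nash equilibrium. A potential game whose pure equilibria are all strict is weakly acyclic.

Write $P^{m,s,0}$ for adaptive learning with memory $m$, sample size $s$ and no errors. The state at the start of period $t$ is $(x^{t-m},\dots,x^{t-1})$. A *sample* $S_j$ of player $j$ consists of $s$ of her last $m$ records, drawn at random without replacement. I treat it as a multiset with $S_j(a)$ copies of action $a$.

In every period each player $i$ sees a sample of each $j\ne i$ and best responds to the product of the distributions $S_j/s$. Ties are broken independently, and every best response has positive probability. I consider two ways of drawing the samples.

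- *Independent sampling:* there is a separate draw for each pair $(i,j)$. This is the model of Young (1998).
- *Shared sampling:* there is one draw for each $j$, and all the other players see it.

With two players these are the same process. A *convention* is a state $(x,\dots,x)$ in which $x$ is a strict Nash equilibrium. Conventions are absorbing.

For $S=(S_1,\dots,S_n)$, let $BR_i(S)$ be the set of best responses of $i$ to $S_{-i}$, and let

$$(2)\quad \Phi(S)=\sum_x\phi(x)\prod_j \frac{S_j(x_j)}{s}.$$

By (1), replacing one copy of $a$ in $S_i$ with $b$ changes $\Phi$ by

$$(3)\quad \frac{u_i(b,S_{-i})-u_i(a,S_{-i})}{s\,w_i},$$

where $u_i(\cdot,S_{-i})$ is expected payoff.

Note on earlier work: Young (1993), whose players sample whole action profiles, proved convergence in weakly acyclic games when $m\ge(L+2)s$. Here $L$ is the largest best-response distance from a profile to the set of strict equilibria. In potential games $L$ can be exponential in $n$ even when $K=2$ (Schäffer and Yannakakis 1991). Holdahl (2022) proved that $s<m$ suffices in 2x2 coordination games; see also Holdahl and van den Nouweland. That result is the starting point here, and it is contained in the case $n=K=2$ of Theorem 1.

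Marden, Arslan and Shamma (2009) obtain convergence under simultaneous play in potential games by assuming inertia, which is absent here. Memory requirements for other learning rules are studied by Hurkens (1995), Kets and Voorneveld (2007) and Jaggard et al. (2014). I borrow three ideas. Reusing an old sample to delay a player comes from Young and Holdahl. The use of (2) comes from Monderer and Shapley (1996b). Wiring players together with rapidly decreasing weights is standard in local search, as in Schäffer and Yannakakis.

## Defining the ledger

Every player adds a record and loses a record in every period, and simultaneous best responses can lower the potential. I will keep new records out of the samples and admit them one player at a time. This can be done without ever holding back two copies of the same action.

A *ledger* gives each player $j$ two things:

- a *window* $W_j$, consisting of some number of her most recent records;
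- a multiset $S_j$ of size $s$ contained in $W_j$.

The *reserve* $R_j=W_j-S_j$ is required to contain no action twice and to have at most $K-1$ elements. Thus $|W_j|\le s+K-1$. Every state has a ledger: take the last $s$ records as both $W_j$ and $S_j$.

Fix a strict ranking of each player's actions. Let $f_j(S)$ be the highest-ranked action in $BR_j(S)$, and let $o_j$ be the action in the oldest record of $W_j$. There are three operations.

*Discard.* If $o_j\in R_j$, remove the oldest record from $W_j$.

*Exchange.* If $o_j\notin R_j$ and $f_j(S)\in R_j$, remove the oldest record from $W_j$ and replace one copy of $o_j$ in $S_j$ with $f_j(S)$.

*Play.* If no player has a Discard or an Exchange, let one period pass in which every player $j$ sees $S_{-j}$ and plays $f_j(S)$. Append this record to $W_j$. If $f_j(S)=o_j$, also remove the oldest record from $W_j$.

Only a Play changes the state of the process, and only an Exchange changes $S$.

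**Lemma 1.** Let $m\ge s+K-1$. Each operation turns a ledger into a ledger, and each Play has positive probability under both independent and shared sampling.

**Proof of Lemma 1.** A Discard removes $o_j$ from the reserve, so the result is a ledger.

In an Exchange, $o_j$ lies in $W_j$ but not in $R_j$, so it lies in $S_j$. The replacement is therefore possible, and the new reserve is the old one with $f_j(S)$ removed.

Before a Play, $|W_j|\le m$, so every $S_j$ can be drawn from memory. All observers of $j$ draw it with positive probability. Since no Discard or Exchange is available,

$$(4)\quad o_j\notin R_j\quad\text{and}\quad f_j(S)\notin R_j\qquad\text{for every } j.$$

If $f_j(S)=o_j$, the Play leaves $R_j$ unchanged. Otherwise it adds $f_j(S)$ to $R_j$. By (4), the new reserve has no repeated action and does not contain $o_j$, so it has at most $K-1$ elements. $\square$

**Lemma 2.** Let $G$ satisfy (1) and let $m\ge s+K-1$. Start from any ledger and keep performing available operations, in any order. Then $\Phi(S)$ never falls, and an Exchange that leaves it unchanged replaces an action with a higher-ranked one. After finitely many operations the state is $(y,\dots,y)$, where each $S_j$ consists of $s$ copies of $y_j$ and $y_j=f_j(S)$. In particular, $y$ is a Nash equilibrium.

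**Proof of Lemma 2.** An Exchange changes one player's sample by inserting a best response. By (3), $\Phi$ does not fall. If $\Phi$ is unchanged, then $o_j$ is also a best response. Since $o_j\ne f_j(S)$ in an Exchange, $f_j(S)$ has the higher rank.

So each Exchange either raises $\Phi$, or preserves $\Phi$ and raises the total rank of the actions in $S$. There are finitely many possible $S$, so there are finitely many Exchanges.

Each Discard shrinks a reserve, so there are infinitely many Plays. Once the Exchanges have ended, $S$ is fixed and every Play produces the same profile $y=(f_1(S),\dots,f_n(S))$. After $m$ such Plays the state is $(y,\dots,y)$. Each $S_j$ is still contained in memory, so it consists of copies of $y_j$. $\square$

**Theorem 1.** Let $G$ be a weighted potential game with any number of players and at most $K$ actions per player. Let sampling be independent or shared, and suppose

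$$m-s\ge K-1.$$

Then every recurrent class of $P^{m,s,0}$ contains a state $(x,\dots,x)$ with $x$ a Nash equilibrium. If $G$ is weakly acyclic, the process reaches a convention with probability one from every initial state.

**Proof of Theorem 1.** Let $C$ be a recurrent class. Start a ledger at any state of $C$. By Lemmas 1 and 2, a state $(x,\dots,x)$ with $x$ a Nash equilibrium is reached with positive probability, so it belongs to $C$. This proves the first claim.

Among the equilibria $x$ with $(x,\dots,x)\in C$, let $E$ be the set of those with the largest potential. I show that $E$ is closed under single-player best responses.

Take $x\in E$, a player $i$, and a best response $b$ to $x_{-i}$. Rank $b$ highest for player $i$, and rank $x_j$ highest for each $j\ne i$. Apply Lemma 2 from the state $(x,\dots,x)$. The resulting equilibrium $y$ has $(y,\dots,y)\in C$ and $\phi(y)\ge\phi(x)$. Hence $y\in E$, and $\Phi$ was constant throughout.

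Every Exchange therefore raised a rank. No player $j\ne i$ made one, because her sample held only her highest-ranked action. So $y_{-i}=x_{-i}$. Also $y_i$ is the highest-ranked best response to $x_{-i}$, which is $b$. Thus $(b,x_{-i})\in E$.

If $G$ is weakly acyclic, it follows that $E$ contains a strict equilibrium. Its convention is absorbing, so it is all of $C$. A finite Markov chain enters a recurrent class with probability one. ■

**Corollary 1.** In every weakly acyclic weighted potential game with two actions per player, $s<m$ guarantees convergence to a convention under independent or shared sampling, for any number of players.

Note: in a 2x2 coordination game, the gains from playing 1 rather than 0 are positive multiples of $x_B-\alpha$ for player A and $x_A-\beta$ for player B, where $\alpha,\beta\in(0,1)$. So (1) holds with $\phi=(x_A-\beta)(x_B-\alpha)$, and Corollary 1 gives Holdahl's theorem.

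The ledger also gives a bound that is free of $n$ and $L$ in the model of Young (1993), although this bound is multiplicative. A game is an *ordinal potential game* if the two sides of (1) always have the same sign.

**Corollary 2.** Suppose each player samples $s$ of the last $m$ whole action profiles. If $m\ge(K+1)s-1$, then play reaches a convention with probability one in every weakly acyclic ordinal potential game with at most $K$ actions per player.

**Proof of Corollary 2.** Divide time into blocks of $s$ periods, with block $-1$ being the most recent $s$ periods. Let $\omega^0$ be a profile of best responses to that block.

Run the operations with sample size 1 on an auxiliary history whose only initial record is $\omega^0$. Let $\omega^0,\omega^1,\dots$ be the samples at successive Plays; these are action profiles. A window holds at most $K$ records, so $\omega^r_j$ is a best response to some $\omega^p$ with $\max(-1,r-K)\le p<r$. Here $\omega^{-1}$ stands for block $-1$.

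The real process can therefore play $\omega^r$ throughout block $r$, for $r=0,1,\dots$ in turn. Each player samples one of the previous $K$ blocks, and these stay in memory because $m\ge Ks+s-1$.

With sample size 1, the proof of Lemma 2 uses only the signs in (1). So $\omega^r$ is eventually a fixed equilibrium $y$, and the real process can reach $(y,\dots,y)$. The proof of Theorem 1 now applies, taking $\omega^0=x$ when starting from $(x,\dots,x)$. $\square$

## Defining the games that cycle

I now show that nearly all of the $K-1$ unsampled records are needed. Fix $d\ge0$, let $m=s+d$, and take $s$ large. I define two identical-interest games, $G_{\rm ind}$ for independent sampling and $G_{\rm sh}$ for shared sampling.

In both games a pulse travels along a line of players and starts a race for scarce lanes. The racers leave more colliding records than a sample can omit, and the collision starts the next pulse.

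The *racers* form groups $U_1,\dots,U_g$, each with $d+2$ members. The actions $1,\dots,d+1$ are called *lanes*.

| Game | Number of groups $g$ | Actions of a racer | Number of actions |
|---|---|---|---|
| $G_{\rm sh}$ | $1$ | $0$ and the lanes | $d+2$ |
| $G_{\rm ind}$ | $d+1$ | $0$, the lanes, $d+2$ and $*$ | $d+4$ |

The other players are *relays* $z_0,\dots,z_\ell$, each with actions $\{0,1\}$. Set

$$k=4g+6,\quad \ell=6g+8,\quad \theta=\lceil s/2\rceil,\quad \rho=\lceil s/4\rceil,\quad M=2(d+2)s+1.$$

Let $y_q$ be the number of 1s in the sample of $z_q$. Counts of actions that a game lacks are zero. For each group define

$$c_r=\sum_{j\in U_r}S_j(*),\qquad \kappa_r=\sum_{a=1}^{d+1}\ \sum_{\substack{j,j'\in U_r\\ j<j'}}S_j(a)S_{j'}(a),\qquad v_r=\sum_{j\in U_r}\sum_{a=1}^{d+2}(d+3-a)S_j(a).$$

Let $\Gamma_0=0$ and $\Gamma_r=(M-2c_r)\Gamma_{r-1}+c_r+\kappa_r$. Since $M-2c_r\ge1$, each $\Gamma_r$ is a nonnegative integer. A group has more members than there are lanes, so

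$$(5)\quad \Gamma_r\ge1\ \text{ whenever the sample of every member of } U_r \text{ contains a lane or } *.$$

Next define

$$\gamma_1=y_k-3\sum_{q=k+1}^{\ell}y_q-\rho+\tfrac12,\qquad \gamma_r=\sum_{j\in U_{r-1}}S_j(d+2)-\tfrac12\quad(2\le r\le g).$$

Finally, for $\delta>0$, let

$$(6)\quad \Phi(S)=-(2s-y_0)\left(\Gamma_g-\tfrac12\right)+\sum_{q=1}^{\ell}\delta^q\,y_q\left(y_{q-1}-\theta+\tfrac12\right)+\sum_{r=1}^{g}\delta^{\ell+r}\gamma_r v_r .$$

The common payoff $\phi(x)$ is the value of (6) when each $S_j$ consists of $s$ copies of $x_j$. Every product in (6) involves distinct players, so (6) is affine in each player's counts. It therefore agrees with (2).

**Lemma 3.** For small enough $\delta$, the best response to every collection of samples is unique and is given by these rules.

1. Relay $z_0$ plays 1 if and only if $\Gamma_g\ge1$.
2. For $q\ge1$, relay $z_q$ plays 1 if and only if $y_{q-1}\ge\theta$.
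3. A racer in $U_r$ plays $*$ if $\Gamma_{r-1}\ge1$. She plays 0 if $\Gamma_{r-1}=0$ and $\gamma_r<0$.
4. If $\Gamma_{r-1}=0$ and $\gamma_r>0$, she plays the lowest lane absent from her samples of the other members of $U_r$. If there is no such lane, she plays $d+2$ in $G_{\rm ind}$ and 0 in $G_{\rm sh}$.

**Proof of Lemma 3.** A best response of $j$ is an action $a$ that maximizes the coefficient of $S_j(a)$ in (6). These coefficients are polynomials in $\delta$, and there are finitely many samples. For small $\delta$, each comparison is therefore settled by the lowest power at which the coefficients differ. Action 0 always has coefficient zero.

The coefficient of $y_0$ has lowest term $\Gamma_g-\frac12$. That of $y_q$ has lowest term $\delta^q(y_{q-1}-\theta+\frac12)$. Neither term vanishes, which gives rules 1 and 2.

For a racer $j\in U_r$, put $\lambda=(2s-y_0)\prod_{p>r}(M-2c_p)>0$. The terms of order $\delta^0$ are:

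- $\lambda(2\Gamma_{r-1}-1)$ for $*$;
- $-\lambda\sum_{j'\in U_r\setminus\{j\}}S_{j'}(a)$ for lane $a$;
- zero for 0 and for $d+2$.

If $\Gamma_{r-1}\ge1$, then $*$ is strictly best. Otherwise the candidates are 0, the absent lanes, and $d+2$ if the game has it. The next term for a candidate $a\ne0$ is $\delta^{\ell+r}\gamma_r(d+3-a)$, and $\gamma_r\ne0$. This gives rules 3 and 4. $\square$

Fix such a $\delta$. All pure equilibria are then strict, so both games are weakly acyclic.

## Proving that a collision cannot be hidden

Say that the gate is *open* in a period if $\gamma_1>0$ for all samples that can be drawn in it, and *shut* if $\gamma_1<0$ for all of them. Intervals below are sets of periods. Put $H=d+g(d+1)$.

**Lemma 4.** Consider $G_{\rm sh}$ with shared sampling or $G_{\rm ind}$ with independent sampling, and let $m>H$. Suppose all racers play 0 throughout $[T-m,T)$ and the gate is open throughout $[T+d,T+2d]$. Then $z_0$ plays 1 throughout $[T+H,T+m)$, whatever samples are drawn.

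**Proof of Lemma 4.** It suffices to show that every member of $U_g$ plays a lane or $*$ at least $d+1$ times in $[T,T+H)$. Those records remain in memory throughout $[T+H,T+m)$, and a sample omits only $d$ records. The conclusion then follows from (5) and rule 1.

*Case 1: $G_{\rm sh}$.* Here $H=2d+1$. If some lane is never played in $[T,T+2d]$, then every racer finds an absent lane in each of the $d+1$ periods of $[T+d,T+2d]$. By rule 4 she plays a lane in each of them.

Otherwise, let $t_a\in[T,T+2d]$ be the first period from $T$ on in which lane $a$ is played. Lane $a\ge2$ is played only when lane $a-1$ appears in a sample, so $t_1<\dots<t_{d+1}$. In period $t_a$ some racer sees $\gamma_1>0$. Samples are shared, so all racers do. Lane $a$ is absent from memory at that time, so every racer plays a lane. This again gives $d+1$ periods.

*Case 2: $G_{\rm ind}$.* I compare the earliest time that action $d+2$ can appear in $U_g$ with the time at which $U_g$ is forced off action 0.

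A member of $U_r$ plays $a\in\{2,\dots,d+2\}$ only after seeing $a-1$ in $U_r$. For $r\ge2$, she plays lane 1 only after seeing $d+2$ in $U_{r-1}$. Each link in this chain takes at least one period, and at time $T$ the racers' records are all 0. So from $T$ on, action $a\in\{1,\dots,d+2\}$ is not played in $U_r$ before period $T+(r-1)(d+2)+a-1$. Since $g=d+1$, we have $g(d+2)-1=H$. Hence

$$(7)\quad \text{no member of } U_g \text{ plays } d+2 \text{ in } [T,T+H).$$

Let $I_r$ be the $d+1$ consecutive periods starting at $T+d+(r-1)(d+1)$. I claim that no member of $U_r$ plays 0 in $I_r$.

Base Step: The gate is open in $I_1$, so rule 4 applies to $U_1$.

Inductive Step: Suppose the claim holds for some $r<g$. Throughout $I_{r+1}$ the records from $I_r$ are in memory, because $m\ge2d+1$. So every sample of every member of $U_r$ contains a nonzero action. Consider the samples seen by a member of $U_{r+1}$. If one of her samples of $U_r$ contains $d+2$, then $\gamma_{r+1}>0$. If none does, then $\Gamma_r\ge1$ by (5). In either case she does not play 0.

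The interval $I_g$ ends at $T+H-1$. By (7), every member of $U_g$ plays a lane or $*$ in all $d+1$ of its periods. $\square$

**Theorem 2.** Fix $d\ge0$. For every sufficiently large $s$, with $m=s+d$, the following hold.

(a) There is an identical-interest game with at most $d+2$ actions per player, and an initial state, from which $P^{m,s,0}$ with shared sampling never reaches a convention.

(b) There is an identical-interest game with at most $d+4$ actions per player, and an initial state, from which $P^{m,s,0}$ with independent sampling never reaches a convention.

In both games all pure equilibria are strict. The number of players depends only on $d$, while the payoffs also depend on $s$.

**Proof of Theorem 2.** I use $G_{\rm sh}$ for (a) and $G_{\rm ind}$ for (b), and treat them together. Put $e=m-\theta+1$. Write $O(1)$ for a quantity bounded in terms of $d$ alone. Then

$$e=\theta+O(1),\qquad m=2\theta+O(1),\qquad \rho=\theta/2+O(1).$$

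### Following a pulse along the relays

Suppose $z_q$, with $q<\ell$, plays one fixed action throughout $[t_1,t_2)$, where $t_2-t_1\ge e$. In any period of $[t_1+e,t_2+\theta)$, at least $e$ of its $m$ remembered records come from $[t_1,t_2)$. So a sample has at most $\theta-1$ records of the other action.

If the fixed action is 0, then $y_q<\theta$. If it is 1, then $y_q\ge s-\theta+1\ge\theta$. By rule 2, $z_{q+1}$ plays the fixed action throughout $[t_1+e,t_2+\theta)$.

Each such step shortens the interval by only $O(1)$. So for large $s$, if $t_2-t_1\ge 3s/4$, then

$$(8)\quad z_{q+p}\text{ plays that action throughout }[t_1+pe,\ t_2+p\theta)\qquad(0\le p\le\ell-q).$$

Next suppose the gate is shut throughout $[t_1,t_2)$. Then $U_1$ plays 0 there. For $r\ge2$, if all remembered records of the earlier groups are 0, then $\Gamma_{r-1}=0$ and $\gamma_r<0$. By induction, $U_r$ plays 0 throughout $[t_1+(r-1)m,t_2)$. Therefore

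$$(9)\quad \text{all racers and } z_0\text{ play 0 throughout }[t_1+gm,\ t_2).$$

### Proving that the pulse returns forever

On a given path of play, call period $T$ a *launch* if:

(i) $z_0$ plays 1 throughout $[T+H,T+m)$;

(ii) the gate is shut throughout $[T+m,T+k\theta)$;

(iii) $z_k,\dots,z_\ell$ play 0 throughout $[T+k\theta-m,T+k\theta)$.

I choose an initial state from which every path has infinitely many launches.

Base Step: Let everyone play 0 before period 0, which is consistent with Lemma 3. In periods $0,\dots,m-1$, let $z_0$ play 1 while all other players follow their rules, with any samples. Take the resulting state as the initial state, and let everyone follow the rules from period $m$ on.

By (8), $z_q$ plays 0 before period $q\theta$. This gives (iii) for $T=0$. It also gives (ii), because $y_k=0$ implies $\gamma_1<0$. Condition (i) holds by construction.

Inductive Step: Suppose a launch occurs, and renumber the periods so that it is period 0. By (i) and (8),

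$$(10)\quad z_q\text{ plays 1 throughout }[H+qe,\ m+q\theta)\qquad(0\le q\le\ell).$$

By (iii), the memory of $z_k$ holds no 1s at the start of period $k\theta$. Let $T'$ be the first later period at whose start it holds $\rho$ of them. By (10), $k\theta+\rho\le T'\le H+ke+\rho$. So

$$T'=\left(k+\tfrac12\right)\theta+O(1).$$

I show that $T'$ is a launch. The gate is shut on $[m,k\theta)$ by (ii), and on $[k\theta,T')$ because $y_k<\rho$ there. By (9),

$$(11)\quad \text{all racers and }z_0\text{ play 0 throughout }[(g+1)m,\ T').$$

This interval contains $[T'-m,T')$, since $k>2g+4$. Applying (8),

$$(12)\quad z_q\text{ plays 0 throughout }[(g+1)m+qe,\ T'+q\theta)\qquad(0\le q\le\ell).$$

*First, condition (i).* In $[T',T'+2d]$, relay $z_k$ plays 1 by (10), and the records it loses are 0 by (iii). So in period $T'+p$, for $d\le p\le2d$, its memory holds $\rho+p$ ones and every sample has $y_k\ge\rho$.

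For $q>k$, combine (iii) with (8) applied to $z_{q-1}$. This shows that $z_q$ plays 0 throughout $[k\theta-m,(k+1)\theta)$. Hence $y_q=0$ in $[T',T'+2d]$.

The gate is therefore open throughout $[T'+d,T'+2d]$. Together with (11), Lemma 4 gives (i) for $T'$.

*Second, condition (ii).* By (12), $y_k=0$ throughout $[(g+2)m+ke,\ T'+k\theta)$, so the gate is shut there. This interval starts at $(k+2g+4)\theta+O(1)=(\ell+2)\theta+O(1)$.

By (10), in any period of $[(q+1)\theta,(q+3)\theta]$ every sample has $y_q\ge\theta-O(1)$, and so $3y_q>s\ge y_k$. If $q>k$, the gate is then shut. As $q$ runs from $k+1$ to $\ell$, these intervals cover $[(k+2)\theta,(\ell+3)\theta]$.

Since $T'+m>(k+2)\theta$, the gate is shut throughout $[T'+m,T'+k\theta)$.

*Third, condition (iii).* For $k\le q\le\ell$, the interval in (12) extends at least to $T'+k\theta$. It starts no later than

$$(g+1)m+\ell e=(8g+10)\theta+O(1),$$

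whereas $T'+k\theta-m=(8g+10+\frac12)\theta+O(1)$. So (iii) holds for large $s$.

Every path therefore has infinitely many launches. By (i) and (11), $z_0$ plays both 1 and 0 infinitely often, so no path reaches a convention. ■

Note: let $d^*(K)$ be the least $d$ such that $m-s\ge d$ guarantees a convention in all weakly acyclic weighted potential games with at most $K$ actions per player, for all $n$ and $s$. Theorems 1 and 2 give

$$d^*(K)=K-1\ \text{ under shared sampling},\qquad K-3\le d^*(K)\le K-1\ \text{ under independent sampling}.$$

The two kinds of sampling coincide when $m=s$, so $d^*(2)=1$ for both. I have not determined the exact value under independent sampling when $K\ge3$.

## References

Holdahl, E. (2022). Convergence to a convention in a 2x2 coordination game with adaptive learning. University of Oregon.

Holdahl, E., and A. van den Nouweland. Minimally incomplete sampling and convergence of adaptive play in 2×2 games.

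Hurkens, S. (1995). Learning by forgetful players. *Games and Economic Behavior* 11, 304–329.

Jaggard, A. D., N. Lutz, M. Schapira and R. N. Wright (2014). Self-stabilizing uncoupled dynamics. arXiv:1403.5791.

Kets, W., and M. Voorneveld (2007). Congestion, equilibrium and learning: The minority game. arXiv:0708.3542.

Marden, J. R., G. Arslan and J. S. Shamma (2009). Joint strategy fictitious play with inertia for potential games. *IEEE Transactions on Automatic Control* 54, 208–220.

Monderer, D., and L. S. Shapley (1996a). Potential games. *Games and Economic Behavior* 14, 124–143.

Monderer, D., and L. S. Shapley (1996b). Fictitious play property for games with identical interests. *Journal of Economic Theory* 68, 258–265.

Schäffer, A. A., and M. Yannakakis (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing* 20, 56–87.

Young, H. P. (1993). The evolution of conventions. *Econometrica* 61, 57–84.

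Young, H. P. (1998). *Individual Strategy and Social Structure*. Princeton University Press.
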